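# An exact incremental stability theorem for loops of saturated lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider negative feedback loops of any number of scalar first order stages with constant delays, in which the slope of every link may take any value between zero and a given bound. The model stage is a saturation followed by a lag. We give a necessary and sufficient condition for all loops with given slope bounds to have finite incremental gain. It is also necessary for the single loop built from saturations. The threshold is the unique gain that supports a certain periodic solution of the incremental dynamics, in which each link switches on once per half period. The proof shows that roll-off is a convex constraint on the Legendre transforms of the logarithms of a signal's half waves.

## 1. Introduction

The incremental small gain and passivity theorems of Zames [1] give conditions under which the output of a feedback system depends continuously on its input. They say little about some very simple systems. A saturation followed by a first order lag is not incrementally passive, although each factor is. A loop of such stages can nevertheless remain incrementally stable well beyond unit gain, because large phase shifts come with small gains.

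The rolled-off passivity theorem of Chaffey [2] was introduced to capture this effect, with lags, saturations and delays as its motivating examples. Its hypotheses are read from the Scaled Relative Graph (SRG) [3, 4]. The secant condition makes a related trade between gain and phase in longer loops [5, 6, 7]. It has an incremental version [8], and extensions to linear loops with delays and more general stages [9, 10]. Contraction tests in non-Euclidean norms have also been applied to cyclic systems [11]. For a loop of saturated lags, all of these nonlinear tests are only sufficient. The multipliers that sharpen non-incremental tests are largely unavailable, as they do not preserve incremental positivity [12]. This leaves the question of how much gain such a loop can really tolerate.

This paper answers the question for loops of any length, provided that the stages are scalar and of first order, the delays are constant, and the slope of every link is allowed to fall to zero. We show that incremental stability is lost through a periodic solution of the incremental dynamics, in which each link switches on once and off once per half period. We call it a *critical oscillation*. It is defined by first order optimality conditions, and these conditions can be met at only one value of the loop gain. Finding any one critical oscillation therefore proves stability at all smaller gains, as well as instability at all larger gains.

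The increments of the loop obey a linear system with arbitrarily time-varying coefficients, so ours is a problem of absolute stability. The search for a most destabilizing switching law is due to Pyatnitskiy and his colleagues, and solves the planar problem [13, 14]. Periodicity results in dimension three rest on Poincaré–Bendixson arguments; see [15] and its discussion of Barabanov's work. In dimension four, Morris [16] has shown that stability under all periodic laws need not imply stability. For scalar delay equations, the classical exact result is the $3/2$ theorem of Myshkis and Yorke [17]. We know of no earlier exact solution for cyclic loops of arbitrary length.

Our proof borrows two further ideas. The first is that cyclic systems do not create sign changes, as used by Mallet-Paret, Smith and Sell [18, 19]. This lets us cut an impulse response into half waves. The second is the use of concave envelopes and sup-convolutions to prove convexity properties of elliptic equations [20, 21, 22]. The new step is that the sup-convolution of half waves of the loop again *solves* the incremental dynamics. Averaging the half waves of an arbitrary non-decaying response then produces a periodic one.

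Section 2 describes the loops and their incremental dynamics. Section 3 expresses roll-off as a convex constraint and gives it a graphical interpretation. The main result, Theorem 1, is stated and proved in Section 4. Examples follow in Section 5.

## 2. Preliminaries

### 2.1. Signals and systems

Let $L_q$, $1\le q\le\infty$, be the usual space of vector signals on $[0,\infty)$. A system $u\mapsto y$ has *finite incremental gain on $L_q$* if it maps $L_q$ into $L_q$ and $\|y-\tilde y\|_q\le C\|u-\tilde u\|_q$ for some $C$ and all inputs $u,\tilde u$. A signal on $\mathbb R$ is *$T$-antiperiodic* if $x(t+T)=-x(t)$. Differential equations and inequalities hold almost everywhere. The constant $C$ may change from line to line.

Fix $n\ge1$, constants $0<a_i\le c_i<\infty$, and delays $h_i\ge0$ with sum $h$. A *cyclic loop of gain $k>0$* is a system
$$
\dot y_i(t)=f_i\big(y_i(t),\,y_{i-1}(t-h_i),\,u(t)\big),\quad i=1,\dots,n,\qquad y_0=-k\,y_n, \tag{1}
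$$
started from rest. Each $f_i$ is Lipschitz and vanishes at the origin. Its difference quotients lie in $[-c_i,-a_i]$ in the first argument, and in $[0,a_i]$ in the second.

The last bound is a normalization. If the links have slopes in $[0,b_i]$ or $[-b_i,0]$, with an odd number of the second kind, rescaling the states gives (1) with $k=\prod_i b_i/a_i$.

**Example 1.** Let $\operatorname{sat}$ be the unit saturation, and $u=(v,w)$. The *saturated loop* is
$$
\dot y_i=-a_iy_i-(c_i-a_i)\operatorname{sat}(y_i+w_i)+a_i\operatorname{sat}\big(y_{i-1}(t-h_i)+v_i\big).
$$
When $c_i=a_i$, each stage is a delay, a saturation and the lag $a_i/(s+a_i)$.

### 2.2. The incremental dynamics

The difference $x$ of two solutions of (1) satisfies
$$
\dot x_i=-d_i(t)x_i+a_i\kappa_i(t)x_{i-1}(t-h_i)+r_i,\qquad |r_i|\le C|u-\tilde u|,
$$
with measurable *coefficients* $d_i(t)\in[a_i,c_i]$ and $\kappa_i(t)\in[0,1]$. Replacing $x_i(t)$ by $x_i(t+h_1+\dots+h_i)$ collects the delays in one place. The unforced system becomes
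$$
\dot x_i=-d_i(t)x_i+a_i\kappa_i(t)x_{i-1},\quad i=1,\dots,n,\qquad x_0(t)=-k\,x_n(t-h). \tag{2}
$$
We call (2) *stable* if there are $C,\varepsilon>0$ such that, for all coefficients, the response to a unit impulse at any stage at time $s$ is bounded by $Ce^{-\varepsilon(t-s)}$. By variation of constants, all solutions then decay exponentially.

It is convenient to unroll the loop into an infinite chain. Extend $a_i,c_i$ periodically to $i\in\mathbb Z$, and put
$$
x_{i+n}(t)=-k^{-1}x_i(t+h),\qquad d_{i+n}(t)=d_i(t+h),\qquad \kappa_{i+n}(t)=\kappa_i(t+h). \tag{3}
$$
The differential equation in (2) then holds for every $i$. Any $n$ consecutive stages form a loop of the same type, so any stage may be numbered first.

**Proposition 1.**

1. There is $k_s\in[1,\infty]$ such that (2) is stable exactly when $k<k_s$.
2. If (2) is stable, every cyclic loop of gain $k$ has finite incremental gain on every $L_q$.
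3. If (2) has a nonzero antiperiodic solution at some gain $k'\le k$, the saturated loop of gain $k$ does not have finite incremental gain on $L_2$.

*Proof.* A reduction of $k$ can be absorbed in $\kappa_1$, so it preserves stability. In the norm $\sup_t e^{\varepsilon t}|x(t)|$, with $\varepsilon$ small, stage $i$ has gain at most $a_i/(a_i-\varepsilon)$. The small gain argument therefore gives stability for $k<1$. A change from $k$ to $k'$ adds the input $(k-k')a_1\kappa_1x_n(t-h)$ to the first stage. The small gain argument in such a norm then shows that the set of stable gains is open. This proves statement 1. Statement 2 follows from variation of constants and Young's inequality.

For statement 3, absorb $k'/k$ in $\kappa_1$, undo the time shifts, and scale the solution $x$ to be small. In the saturated loop we may prescribe the arguments of all saturations, solve for $y$, and then read off $v$ and $w$. We build two trajectories in this way.

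On $[0,1+h]$, let the first trajectory be zero. Let the second be $\min(t,1)\,x(t)$, which can be produced within the linear range of the saturations. For later times, note that
$$
\operatorname{sat}(e+\delta)-\operatorname{sat}(e)=\kappa\delta\quad\text{if } e=\operatorname{sign}(\delta)-\kappa\delta,\quad |\delta|\le1,\quad \kappa\in[0,1].
$$
On $(1+h,t_1]$, give link $i$ the arguments $e$ and $e+\delta$ in the two trajectories, with $\kappa=\kappa_i(t)$ and $\delta=x_{i-1}(t-h_i)$. Treat the other saturation in the same way, with $\delta=x_i(t)$ and $(c_i-a_i)\kappa=d_i(t)-a_i$.

On $(1+h,t_1]$ the outputs then differ by $x$, and the inputs agree. Set both inputs to zero after $t_1$. The norm $\|u-\tilde u\|_2$ does not depend on $t_1$, while $\|y-\tilde y\|_2\to\infty$ as $t_1\to\infty$. ∎

### 2.3. Lobes and their profiles

A *lobe* is a Lipschitz function $\ell:\mathbb R\to[0,\infty)$ that has compact support and is not identically zero. Its *profile* is
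$$
g(\lambda)=\max_t\,\big(\log\ell(t)-\lambda t\big). \tag{4}
$$
Profiles belong to the set $\mathcal G$ of convex Lipschitz functions on $\mathbb R$. We use the following standard facts about Legendre transforms [23].

If $\ell$ is supported in $[\sigma,\tau]$, the slopes of $g$ lie in $[-\tau,-\sigma]$. The subdifferential $\partial g(\lambda)$ is the convex hull of the points $-t$, where $t$ is a maximizer in (4). The lobe $\rho\,\ell(\cdot-T)$ has profile $g(\lambda)+\log\rho-\lambda T$.

Conversely, to $g\in\mathcal G$ we associate the *shape*
$$
z(t)=\exp\inf_\lambda\big(g(\lambda)+\lambda t\big).
$$
It is bounded, upper semicontinuous and log-concave, with support $[-g'(+\infty),-g'(-\infty)]$. Formula (4) holds with $z$ in place of $\ell$, and its maximizers form the set $-\partial g(\lambda)$. If $g$ is the profile of $\ell$, then $z$ is the least log-concave majorant of $\ell$, and $\log z$ is affine on any interval where $z>\ell$.

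## 3. Roll-off as a convex constraint

Suppose that a lobe $\ell$ of the output of stage $i$ is raised by a positive input $\ell^+$, and then returned to zero by a negative input $-\ell^-$. Whatever the coefficients,
$$
-c_i\ell-a_i\ell^-\;\le\;\dot\ell\;\le\;-a_i\ell+a_i\ell^+ . \tag{5}
$$
When the output has instantaneous growth rate $\lambda$, the input must be larger in magnitude by at least the factor
$$
R_i(\lambda)=\operatorname{dist}\big(-\lambda,[a_i,c_i]\big)/a_i .
$$
If $c_i=a_i$, then $1/R_i$ is the gain of the lag $a_i/(s+a_i)$ at the real point $s=\lambda$.

**Definition 1.** A triple $(g^+,g^-,g)$ in $\mathcal G$ is *rolled off for stage $i$* if, for all $\mu\in\mathbb R$ and all $s\in\partial g(\lambda)$,
$$
g(\lambda)+s(\mu-\lambda)+\log R_i(\lambda)\le
\begin{cases}g^+(\mu)&\text{when }\lambda>-a_i,\\ g^-(\mu)&\text{when }\lambda<-c_i.\end{cases} \tag{6}
$$

Graphically, each tangent to the output profile, raised by the logarithmic attenuation $\log R_i(\lambda)$, must pass below the corresponding input profile. The inequality is affine in the profiles, and the coefficients have disappeared from it.

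**Lemma 1.**

1. If lobes $\ell^+,\ell^-,\ell$ satisfy (5), their profiles are rolled off.
2. If a triple is rolled off, the shape $z$ of $g$ is a lobe, and the three shapes $z^+,z^-,z$ satisfy (5).
3. Being rolled off is preserved by convex combinations, by adding one affine function to all three members, and by locally uniform limits in $\mathcal G$.

*Proof.* For statement 1, let $t$ be a maximizer in (4), so that $\ell(t')\le\ell(t)e^{\lambda(t'-t)}$ for all $t'$. Left difference quotients at $t$, together with the upper bound in (5), give $(\lambda+a_i)\ell(t)\le a_i\ell^+(t)$. Right difference quotients and the lower bound give $(-\lambda-c_i)\ell(t)\le a_i\ell^-(t)$. In the two respective cases of (6), we obtain
$$
g^\pm(\mu)\ge\log\ell^\pm(t)-\mu t\ge\log R_i(\lambda)+g(\lambda)-t(\mu-\lambda).
$$
This is (6) for $s=-t$. It extends to all $s\in\partial g(\lambda)$ because it is affine in $s$.

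For statement 2, take $t\in-\partial g(\lambda)$ and $s=-t$. Add $\mu t$ to (6), and take the infimum over $\mu$. In the two respective cases,
$$
R_i(\lambda)\,z(t)\le z^\pm(t). \tag{7}
$$
Let $[\sigma,\tau]$ be the support of $z$. For $\lambda>0$, any such maximizer $t$ has $z(t)\ge z(\sigma)$. Since $z^+$ is bounded and $R_i(\lambda)\to\infty$, (7) gives $z(\sigma)=0$. Letting $\lambda\to-\infty$ gives $z(\tau)=0$. Hence $z$ is continuous, and it is locally Lipschitz on $(\sigma,\tau)$.

A point $t\in(\sigma,\tau)$ at which $z$ is differentiable is a maximizer for $\lambda=\dot z(t)/z(t)$. Then (7) gives (5), which is trivial if $-c_i\le\lambda\le-a_i$ or if $t$ is outside the support. In particular $\dot z$ is bounded, so $z$ is a lobe.

For statement 3, the subdifferential of a sum of finite convex functions is the sum of their subdifferentials. This deals with convex combinations and affine functions. Under a locally uniform limit, subgradients converge at each $\lambda$ where the limit $g$ is differentiable [23, Thm. 24.5], so (6) holds there. Approaching any other $\lambda$ from either side gives (6) for both one-sided derivatives, and hence for all subgradients. ∎

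We now join the stages together.

**Definition 2.** A *slow solution*, with half period $T>0$ and multiplier $\rho>0$, is a nonzero solution of (2) on $\mathbb R$, with $T$-periodic coefficients and $x(t+T)=-\rho x(t)$, for which there are times $\tau_i$, $i\in\mathbb Z$, such that
$$
\tau_{i-1}\le\tau_i,\qquad \tau_{i+n}=\tau_i+T-h, \tag{8}
$$
and $x_i\ge0$ on $J_i=[\tau_i-T,\tau_i]$. If $\rho=1$, we call it a *slow oscillation*.

A slow solution has one sign change, which travels once around the loop in each half period. Its counterpart in terms of profiles is the following.

**Definition 3.** A *wave* consists of numbers $T$, $\rho>0$, $k>0$, $h\ge0$, times $\tau_i$ satisfying (8), and functions $g_i\in\mathcal G$, such that for every $i\in\mathbb Z$:

- the slopes of $g_i$ lie in $[-\tau_i,T-\tau_i]$;
- $g_{i+n}(\lambda)=g_i(\lambda)+\log(\rho/k)-\lambda(T-h)$;
- $(g_{i-1},\ g_{i-1}+\log\rho-\lambda T,\ g_i)$ is rolled off for stage $i$.

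**Lemma 2.** The set of waves is convex in the variables $(g_i,\tau_i,T,\log\rho,\log k,h)$. The profiles of the lobes $x_i\mathbf 1_{J_i}$ of a slow solution form a wave. Conversely, every wave gives a slow solution with the same $T,\rho,k,h,\tau_i$, whose lobes are the shapes $z_i$ of the $g_i$.

*Proof.* Convexity follows from statement 3 of Lemma 1. For the rest, note that (8) gives $0\le\tau_i-\tau_{i-1}\le T$, so $J_i\subseteq J_{i-1}\cup(J_{i-1}+T)$.

No component of a slow solution vanishes identically. Otherwise the next component could not change sign, so it would vanish too, and so on around the loop. Thus $\ell_i=x_i\mathbf 1_{J_i}$ is a lobe. On $J_i$ we have $x_{i-1}=\ell_{i-1}-\rho\,\ell_{i-1}(\cdot-T)$. This gives (5), and statement 1 of Lemma 1 applies. The relation between $g_{i+n}$ and $g_i$ follows from (3).

Given a wave, each $z_i$ is a lobe supported in $J_i$, by statement 2 of Lemma 1. In particular $T>0$. Put
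$$
x_i=\sum_{j\in\mathbb Z}(-\rho)^jz_i(\cdot-jT).
$$
These functions satisfy (3). On $J_i$, we have $x_{i-1}=z^+-z^-$, where $z^+=z_{i-1}$ and $z^-=\rho z_{i-1}(\cdot-T)$ are never both positive, and (5) holds. Choose the coefficients on $J_i$ as follows:

- where $\dot z_i>-a_iz_i$, take $d_i=a_i$ and $\kappa_i=(\dot z_i+a_iz_i)/(a_iz^+)$;
- where $\dot z_i<-c_iz_i$, take $d_i=c_i$ and $\kappa_i=-(\dot z_i+c_iz_i)/(a_iz^-)$;
- elsewhere, take $\kappa_i=0$ and $d_i=-\dot z_i/z_i$, or $d_i=a_i$ if $z_i=0$.

By (5), these lie in the permitted intervals. Extending them periodically gives (2). ∎

## 4. An exact incremental stability theorem

The adjoint of (2) is
$$
-\dot p_i=-d_ip_i+a_{i+1}\kappa_{i+1}p_{i+1},\qquad p_{i+n}(t)=-k\,p_i(t+h). \tag{9}
$$

**Definition 4.** A slow oscillation $x$ is *critical* if (9), with the same coefficients, has a nonzero $T$-antiperiodic solution $p$ such that, almost everywhere,
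$$
\kappa_i=\begin{cases}1&\text{if }p_ix_{i-1}>0,\\0&\text{otherwise,}\end{cases}
\qquad
d_i=\begin{cases}c_i&\text{if }p_ix_i<0,\\a_i&\text{otherwise,}\end{cases} \tag{10}
$$
and
$$
\int_0^T\Big(\sum_{i=1}^np_i\dot x_i+h\,a_1\kappa_1p_1\dot x_0\Big)dt=0. \tag{11}
$$

**Theorem 1.** Fix $n\ge1$, $0<a_i\le c_i<\infty$ and constant delays $h_i\ge0$. There is at most one gain at which (2) has a critical oscillation. Denote it by $k^*$, and put $k^*=\infty$ if there is none. For $k>0$, the following are equivalent:

1. $k<k^*$;
2. the system (2) is stable;
3. every cyclic loop (1) of gain $k$ has finite incremental gain on $L_q$, for all $1\le q\le\infty$;
4. the saturated loop of gain $k$ has finite incremental gain on $L_2$.

In a critical oscillation, each $\kappa_i$ equals $1$ on one interval per half period and $0$ elsewhere. Each $d_i$ equals $c_i$ on one interval per half period and $a_i$ elsewhere.

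Conditions (10) and (11) are the maximum principle with a free period. Such conditions are usually only necessary for optimality. Here they certify the global worst case, so the search over all measurable coefficients reduces to finding a half period and finitely many switching times.

We prove that $k^*=k_s$ in three steps. We first obtain a slow oscillation at $k_s$ by averaging impulse responses. We then show that it is critical. Finally, we use convexity to exclude critical oscillations at any other gain.

### 4.1. Averaging an impulse response

Let $x$ be a response of (2) to a unit impulse at stage $1$ at time $0$, extended by (3). Put $\tau_0=0$ and, for $i\ge1$,
$$
\tau_i=\inf\{t\ge\tau_{i-1}:x_i(t)<0\},\qquad
\sigma_i=\begin{cases}0&i\le n,\\ \tau_{i-n}-h&i>n,\end{cases}\qquad
\ell_i=x_i\mathbf 1_{[\sigma_i,\tau_i)},
$$
where $\inf\emptyset=\infty$. Write $m_i=\log\sup\ell_i$ and $\alpha=\frac12\min_ia_i$.

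**Lemma 3.** The functions $\ell_i$ are nonnegative, and:

1. for $i\ge2$, $\ell_i$ is locally Lipschitz and satisfies (5) with $\ell^+=\ell_{i-1}$ and $\ell^-=k\,\ell_{i-1+n}(\cdot-h)$;
2. $0=m_1\ge m_2\ge\cdots$, and $\ell_i(t)\le2^ie^{-\alpha t}$;
3. for $1\le l\le n$ and $t\ge0$, there is $j\ge0$ with $t\ge jh$ and $|x_l(t)|=k^j\ell_{l+jn}(t-jh)$.

*Proof.* Since $x_0=0$ before time $h$, we have $\tau_1\ge h$. The $\sigma_i$ are therefore nonnegative and nondecreasing, and $\sigma_i\le\tau_{i-1}$.

We show by induction that $x_i\ge0$ on $[\sigma_i,\tau_i)$, and that $x_i(\tau_i)=0$ if $\tau_i$ is finite. This is clear for $i=1$. For $i\ge2$ with $\sigma_i$ finite, we have $x_i(\sigma_i)=0$. This is the initial condition if $i\le n$, and follows from (3) and $x_{i-n}(\tau_{i-n})=0$ otherwise. The input $x_{i-1}$ is nonnegative on $[\sigma_i,\tau_{i-1})$, so $x_i\ge0$ up to and including $\tau_{i-1}$. The definition of $\tau_i$ completes the induction.

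On $[\sigma_i,\tau_{i-1})$, the input is $\ell_{i-1}$. If $t\in[\tau_{i-1},\tau_i)$ and $i\ge2$, then $t-h\in[\sigma_{i-1+n},\tau_{i-1+n})$, so (3) gives $x_{i-1}(t)=-k\,\ell_{i-1+n}(t-h)$. This proves statement 1.

Likewise $x_0\le0$ on $[0,\tau_1)$, so $\ell_1\le e^{-a_1t}$. For $i\ge2$, we have $\ell_i(0)=0$ and $\dot\ell_i\le-a_i\ell_i+a_i\ell_{i-1}$. Statement 2 follows by comparison, since $a_i/(a_i-\alpha)\le2$.

The intervals $[\sigma_{l+jn}+jh,\ \tau_{l+jn}+jh)$, $j\ge0$, are consecutive. Statement 3 follows from (3) if they cover $[0,\infty)$. They could fail to do so only if $h=0$ and the $\tau_i$ had a finite limit. Every component would vanish at that limit, which is impossible for a nonzero solution of a linear ordinary differential equation. ∎

**Lemma 4.** If $k_s<\infty$, there is a slow oscillation at gain $k_s$.

*Proof.* Let $k=k_s$, so that (2) is not stable.

*Long responses.* Suppose there were $\delta>0$ and $N_0$ such that $k^Ne^{m_{Nn}}\le e^{-\delta N}$ for all $N\ge N_0$ and all impulse responses, with the stage receiving the impulse numbered first. By Lemma 3, for $1\le l\le n$ and $s\ge0$,
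$$
k^j\ell_{l+jn}(s)\le C\min\big\{e^{-\delta j},\ (2^nk)^je^{-\alpha s}\big\}\le Ce^{-\delta'(j+s)}
$$
for some $\delta'>0$. The second inequality takes a geometric mean with a small weight on the second term. Statement 3 of Lemma 3 would then make (2) stable.

There is therefore a sequence of responses to an impulse at one fixed stage, and of integers $N\to\infty$, with
$$
-m_{Nn}/N\le\log k+o(1). \tag{12}
$$
Number that stage first, which does not affect Definition 2. Since $e^{m_{Nn}}\le2^{Nn}e^{-\alpha\sigma_{Nn}}$, we have $\tau_{(N-1)n}\le CN$. So $\ell_i$ is a lobe for $2\le i\le(N-1)n$. Let $g_i$ be its profile.

*Choice of a window.* For $2\le j\le N-3$, put
$$
E_j=\big(m_{jn}-m_{(j+2)n}\big)+\big(\tau_{(j+2)n}-\tau_{(j-1)n}\big)+h.
$$
These numbers are nonnegative, and their sum is at most $CN$. We can therefore choose $j_0=O(\sqrt N)$ and $j_1=N-O(\sqrt N)$ in this range with $E_{j_0},E_{j_1}\le C\sqrt N$. Since $g_i(0)=m_i$ and the slopes of $g_i$ lie in $[-\tau_i,-\sigma_i]$,
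$$
\begin{aligned}
|g_{i+jn}(\lambda)-m_{jn}+\lambda\tau_{jn}|&\le(1+|\lambda|)E_j, &&0\le i\le2n,\\
|\tau_{i+jn}-\tau_{jn}|&\le E_j,&&-n\le i\le2n.
\end{aligned} \tag{13}
$$

*Averaging.* With $M=j_1-j_0$, define, for the same ranges of $i$,
$$
\bar g_i(\lambda)=\frac1M\sum_{j=j_0}^{j_1-1}\big(g_{i+jn}(\lambda)-m_{jn}+\lambda\tau_{jn}\big),\qquad
\bar\tau_i=\frac1M\sum_{j=j_0}^{j_1-1}\big(\tau_{i+jn}-\tau_{jn}\big).
$$
By (13), the $\bar\tau_i$ and $\bar g_i(0)$ are bounded as $N\to\infty$. The $\bar\tau_i$ are nondecreasing in $i$, and the slopes of $\bar g_i$ lie in $[-\bar\tau_i,\ h-\bar\tau_{i-n}]$. By Lemmas 1 and 3, the triple
$$
\big(\bar g_{i-1},\ \bar g_{i-1+n}+\log k-\lambda h,\ \bar g_i\big) \tag{14}
$$
is rolled off for stage $i$, for $1\le i\le n$.

Let $\beta=(m_{j_0n}-m_{j_1n})/M$ and $\theta=(\tau_{j_1n}-\tau_{j_0n})/M$. Both are nonnegative and bounded, and (12) gives $\beta\le\log k+o(1)$. The differences of the averages telescope. Applying (13) at $j_0$ and $j_1$,
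$$
\begin{aligned}
\bar g_{i+n}(\lambda)-\bar g_i(\lambda)&=-\beta-\lambda\theta+O\big((1+|\lambda|)/\sqrt N\big),&&0\le i\le n,\\
\bar\tau_{i+n}-\bar\tau_i&=\theta+O(1/\sqrt N),&&-n\le i\le n.
\end{aligned}
$$

Pass to a subsequence along which all these quantities converge, the functions locally uniformly. In the limit, put $T=\theta+h$ and $\rho=ke^{-\beta}\ge1$. The middle member of (14) becomes $\bar g_{i-1}+\log\rho-\lambda T$, and the slopes of $\bar g_i$ lie in $[-\bar\tau_i,T-\bar\tau_i]$. Extend the limits to all $i\in\mathbb Z$ using the two relations above, which now hold without error terms. By statement 3 of Lemma 1, the result is a wave. Lemma 2 gives a slow solution at gain $k_s$, with multiplier $\rho\ge1$.

*The multiplier is one.* Fix the periodic coefficients of this solution. The solution map of (2), over a positive multiple of $T$ no smaller than $h$, is a compact operator on $C([-h,0];\mathbb R^n)$ [24, Ch. 8]. It depends continuously on $k$ in norm, and the spectral radius is continuous on compact operators [25, Ch. IV]. If $\rho>1$, the spectral radius would exceed one at some $k<k_s$, contradicting stability. Hence $\rho=1$. ∎

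### 4.2. The worst oscillation is critical

For a slow oscillation, the function $e^{\int d_i}x_i$ is nondecreasing on $J_i$ before $\tau_{i-1}$, and nondecreasing after it. The set $I_i=\{t\in J_i:x_i(t)>0\}$ is therefore an open interval.

**Lemma 5.** Let $x$ be a slow oscillation, and $p$ a nonzero $T$-antiperiodic solution of (9). Suppose that, almost everywhere, $\kappa_i=1$ where $p_ix_{i-1}>0$, and $\kappa_i=0$ where $p_ix_{i-1}<0$ or $x_{i-1}=0$. Then $U_i=I_i\cap\{p_{i+1}>0\}$ is a nonempty interval. The function $p_i$ has exactly one zero in $J_i$, which lies in $U_i$, and there it changes from positive to negative.

*Proof.* No $p_i$ vanishes identically, by the argument used for $x_i$ in Lemma 2. On $J_i$, the product $\kappa_{i+1}p_{i+1}$ is positive on $U_i$ and zero elsewhere. By (9), $P_i=e^{-\int d_i}p_i$ is nonincreasing on $J_i$. Since $p_i$ takes opposite values at the two ends of $J_i$, it is first positive, then zero on a closed interval, and then negative. In particular $U_i$ is nonempty.

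The same holds for $p_{i+1}$. By antiperiodicity, the components of $\{p_{i+1}>0\}$ are separated by gaps of length at least $T$. Only one of them can meet $I_i$, so $U_i$ is an interval. Now $P_i$ is strictly decreasing on $U_i$ and constant on either side of it, which proves the claim. ∎

We next write (2) as an operator equation on a fixed half period $T$. Let $X$ and $Y$ be the spaces of $T$-antiperiodic $\mathbb R^n$-valued functions that are locally $H^1$ and locally $L_2$, respectively. Let $\langle p,\xi\rangle=\sum_{i=1}^n\int_0^Tp_i\xi_i\,dt$. For $T$-periodic coefficients $\gamma=(d,\kappa)$ and $\omega>0$, define $L(\gamma,\omega,k):X\to Y$ by
$$
\big(L(\gamma,\omega,k)\xi\big)_i=\omega\dot\xi_i+d_i\xi_i-a_i\kappa_i\xi_{i-1},\qquad \xi_0=-k\,\xi_n(\cdot-\omega h).
$$
We use four properties of this operator.

- A function $\xi$ is in its kernel exactly when $t\mapsto\xi(\omega t)$ solves (2) with coefficients $\gamma(\omega t)$. So it is injective for $k<k_s$.
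- It is Fredholm of index zero, as differentiation is an isomorphism $X\to Y$ and the other terms are compact.
- For $\omega=1$, integration by parts shows that the orthogonal complement of its range consists of the $T$-antiperiodic solutions of (9).
- The map $(\gamma,\omega,k,\xi)\mapsto L(\gamma,\omega,k)\xi$ is continuously differentiable, with $\gamma$ in the $L_\infty$ norm. This holds because translation is continuously differentiable from $\mathbb R\times H^1$ to $L_2$.

The left side of (11) is $\langle p,\partial_\omega L(\gamma,1,k)x\rangle$.

**Lemma 6.** If $k_s<\infty$, there is a critical oscillation at gain $k_s$.

*Proof.* Take the slow oscillation $x$ of Lemma 4, with coefficients $\gamma$. Without changing $x$, we may set $\kappa_i=0$ where $x_{i-1}=0$, and $d_i=a_i$ where $x_i=0$.

Let $L_0=L(\gamma,1,k_s)$, and let $\Pi$ be the orthogonal projection onto the complement $Z$ of its range. Since $L_0x=0$, the space $Z$ is nonzero, and it has finite dimension. For $T$-periodic coefficients $\gamma'$ and $\eta\in\mathbb R$, put
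$$
V(\gamma',\eta)=L(\gamma',1,k_s)x+\eta\,\partial_\omega L(\gamma,1,k_s)x.
$$
This map is affine and $V(\gamma,0)=0$. The image of $\Pi V$ is thus a convex subset of $Z$ containing $0$. We claim that $0$ is not an interior point.

Suppose it were. Barycentric coordinates on a simplex around $0$ then give an affine map $\zeta\mapsto(\gamma_\zeta,\eta_\zeta)$ such that $\Pi V(\gamma_\zeta,\eta_\zeta)=\zeta$, with $\gamma_\zeta$ in the permitted intervals for small $\zeta\in Z$. For $\xi$ in a closed complement of $\ker L_0$, consider
$$
F(s,\xi,\zeta)=s^{-1}L\big(\gamma+s(\gamma_\zeta-\gamma),\ 1+s\eta_\zeta,\ k_s-s^2\big)(x+s\xi).
$$
Both $F$ and its derivative in $(\xi,\zeta)$ extend continuously to $s=0$, where $F=L_0\xi+V(\gamma_\zeta,\eta_\zeta)$. This affine map is invertible, and its zero has $\zeta=0$. The implicit function theorem gives a nearby zero for small $s>0$. Then $x+s\xi\ne0$ contradicts injectivity at the gain $k_s-s^2$. This proves the claim.

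There is therefore a nonzero $p\in Z$ with $\langle p,V(\gamma',\eta)\rangle\ge0$ for all $\gamma'$ and $\eta$. Varying $\eta$ gives (11). Taking $\eta=0$ gives
$$
\sum_{i=1}^n\int_0^T\big[(d_i'-d_i)\,p_ix_i+a_i(\kappa_i-\kappa_i')\,p_ix_{i-1}\big]dt\ge0
$$
for all $\gamma'$. So (10) holds wherever the relevant product is nonzero. By Lemma 5, $p_i\ne0$ almost everywhere. The remaining cases of (10) are those fixed at the start of the proof. ∎

### 4.3. Every critical oscillation is the worst

**Lemma 7.** If there is a critical oscillation at gain $k$, then $k=k_s$.

*Proof.* Let $x$ be critical, with half period $T$, coefficients $\gamma$ and adjoint $p$. As $x$ does not decay, $k_s\le k<\infty$. Form the convex combination of the wave of $x$, with weight $1-\varepsilon$, and the wave of a slow oscillation at $k_s$, with weight $\varepsilon$. By Lemma 2, we obtain a slow oscillation $z^\varepsilon$ with gain $k_\varepsilon=k^{1-\varepsilon}k_s^\varepsilon$ and half period $T_\varepsilon=T+O(\varepsilon)$.

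Put $\omega=T/T_\varepsilon$ and $\xi^\varepsilon(t)=z^\varepsilon(t/\omega)$. Then $L(\gamma^\varepsilon,\omega,k_\varepsilon)\xi^\varepsilon=0$ for some coefficients $\gamma^\varepsilon$, so
$$
-\big\langle p,L(\gamma,\omega,k_\varepsilon)\xi^\varepsilon\big\rangle
=\sum_{i=1}^n\int_0^T\big[(d_i^\varepsilon-d_i)\,p_i\xi_i^\varepsilon+a_i(\kappa_i-\kappa_i^\varepsilon)\,p_i\xi_{i-1}^\varepsilon\big]dt. \tag{15}
$$
By (10), each term of the integrand is nonnegative wherever its component of $\xi^\varepsilon$ has the same sign as the corresponding component of $x$.

*The case $\varepsilon=0$.* We first show that $z^0=x$. On $J_i$, the function $z_i^0$ is the least log-concave majorant of $x_i$, and is positive on the same interval $I_i$. The left side of (15) is zero, as $p$ solves (9). Every term on the right therefore vanishes. Since $p_i\ne0$ almost everywhere, $z^0$ solves (2) with the coefficients $\gamma$.

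So does $e=z^0-x$, and $e_i\ge0$ on $J_i$. By the argument preceding Lemma 5, $\{t\in J_i:e_i(t)>0\}$ is an interval. Suppose it is nonempty. On it, $\dot z_i^0=\lambda z_i^0$ for a constant $\lambda$. Since $e_i$ vanishes at both ends, $\kappa_ie_{i-1}$ takes both signs there, on sets of positive measure. So does $\kappa_iz_{i-1}^0$, because $z^0_{i-1}$ has the sign of $e_{i-1}$ wherever the latter is nonzero.

Where $\kappa_iz_{i-1}^0>0$, (10) gives $p_i>0$ and $d_i=a_i$, and hence $\lambda>-a_i$. Where $\kappa_iz^0_{i-1}<0$, it gives $p_i<0$ and $d_i=c_i$, and hence $\lambda<-c_i$. This is a contradiction, so $z^0=x$.

*Small $\varepsilon$.* The lobes of $z^\varepsilon$ have uniformly bounded heights and supports, and are uniformly Lipschitz by (2). Any uniform limit of the $i$th lobe as $\varepsilon\to0$ is log-concave and has the same profile as the $i$th lobe of $z^0$, so it equals that lobe. Therefore $\xi^\varepsilon\to x$ uniformly, and $\dot\xi^\varepsilon\to\dot x$ weakly in $Y$.

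The ends of the support of each lobe of $z^\varepsilon$ are affine in $\varepsilon$. The signs of $\xi_i^\varepsilon$ and $x_i$ thus differ on a set of measure $O(\varepsilon)$ in each half period. On that set, $|\xi_i^\varepsilon|\le|\xi_i^\varepsilon-x_i|=o(1)$. The right side of (15) is consequently at least $-o(\varepsilon)$.

Since $\langle p,L(\gamma,1,k)\xi^\varepsilon\rangle=0$, expanding in $\omega-1=O(\varepsilon)$ and $k_\varepsilon-k=O(\varepsilon)$ gives
$$
\big\langle p,L(\gamma,\omega,k_\varepsilon)\xi^\varepsilon\big\rangle
=(\omega-1)\big\langle p,\partial_\omega L(\gamma,1,k)x\big\rangle
+\frac{k-k_\varepsilon}{k}\int_0^Ta_1\kappa_1p_1x_0\,dt+o(\varepsilon).
$$
Weak convergence of $\dot\xi^\varepsilon$ suffices here, because the variable time shift can be transferred to the fixed function $\kappa_1p_1$.

The first term is zero by (11). The integral in the second is positive by (10) and Lemma 5. Also $(k-k_\varepsilon)/k=\varepsilon\log(k/k_s)+o(\varepsilon)$. The whole expression is at most $o(\varepsilon)$, so $k\le k_s$. ∎

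*Proof of Theorem 1.* By Lemmas 6 and 7, a critical oscillation exists at gain $k$ exactly when $k=k_s<\infty$. So $k^*$ is well defined and equals $k_s$, and statements 1 and 2 are equivalent. Statement 2 implies statement 3 by Proposition 1, and statement 3 contains statement 4. If $k\ge k^*$, Lemma 4 and statement 3 of Proposition 1 show that statement 4 fails. The description of the coefficients follows from (10) and Lemma 5. ∎

Convexity also describes the effect of delay.

**Corollary 1.** For fixed $a_i$ and $c_i$, the threshold $k^*$ depends on the delays only through their sum $h$, and $\log k^*$ is a convex, nonincreasing function of $h$.

*Proof.* The first claim follows from (2). When finite, $k^*$ is the least gain of a wave with $\rho=1$ and delay $h$, so Lemma 2 gives convexity.

For $h>0$, let $\nu\in(0,\pi/h)$ solve $\nu h+\sum_i\arctan(\nu/a_i)=\pi$. The constant coefficients $d_i=a_i$, $\kappa_i=1$ give a sinusoidal solution at gain $\prod_i(1+\nu^2/a_i^2)^{1/2}$. Hence $\log k^*$ is bounded above as $h\to\infty$, and a convex function with this property is nonincreasing. ∎

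## 5. Feedback examples

We consider $n\ge2$ identical stages, each a unit saturation followed by $1/(s+1)$, with no delay. Thus $a_i=c_i=1$ and $h=0$.

The SRG of one stage lies in the cardioid $r\le\cos^2(\phi/2)$ [2]. Multiplying $n$ cardioids, or applying the incremental secant condition to the $n$ lags and $n$ saturations, certifies
$$
k<\sec^{2n}\big(\pi/(2n)\big). \tag{16}
$$
For $n\ge3$, the Nyquist criterion for the unsaturated loop gives $k^*\le\sec^n(\pi/n)$.

**Example 2.** Let $n=2$ and $b=\sqrt k$. After multiplying $x_i$ by $b^i$ and $p_i$ by $b^{-i}$, system (2) reads
$$
\dot x_1=-x_1-b\kappa_1x_2,\qquad \dot x_2=-x_2+b\kappa_2x_1.
$$
Put $\theta=1+\operatorname{arccot}(b)/b$. On $[0,1]$, take $(\kappa_1,\kappa_2)=(0,1)$, with
$$
x=e^{-t}(1,\ bt),\qquad p=e^t\big(b(1-t),\ 1\big).
$$
On $[1,\theta]$, take $(\kappa_1,\kappa_2)=(1,1)$. Both $e^tx$ and $e^{-t}p$ then rotate counterclockwise at speed $b$.

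If $e^\theta=\sqrt{1+b^2}$, then $x(\theta)=(0,1)$ and $p(\theta)=(-1,b)$, which are the initial vectors turned through a right angle. Repeating the construction with the links exchanged gives a slow oscillation with $T=2\theta$. The signs of $x$ and $p$ agree with (10). The quantity $p^\top\dot x$ is constant on each arc and zero at its start, so (11) holds.

By Theorem 1, $k^*$ is the root of
$$
\tfrac12\log(1+k)=1+\frac{\operatorname{arccot}\sqrt k}{\sqrt k},
$$
so $k^*\approx8.31$. The rolled-off passivity theorem, with the constants found for this stage in [2], certifies $k<2$. Condition (16) certifies $k<4$.

**Example 3.** For $n=3$, solving the conditions of Definition 4 numerically gives $k^*\approx4.38$ and $T\approx3.24$. Each link switches off when its input crosses zero, and switches on again about $0.905$ time units later. Condition (16) gives $k<64/27\approx2.37$, and the Nyquist bound is $8$.

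**Example 4.** For long loops, we claim that
$$
\log k^*=\frac{\pi^2}{2n}+O(n^{-2}). \tag{17}
$$
The Nyquist bound gives the upper estimate. For the lower estimate, take a slow oscillation at $k^*$. Its frequencies are at least $\pi/T$, so comparing $L_2$ norms over a period around the loop gives
$$
\log k^*\ge\tfrac n2\log\big(1+\pi^2/T^2\big).
$$
Next, set $\mu=\lambda\in(-1,0)$ in (6), and sum over the stages. This gives
$$
\log k^*\ge n\log(1+\lambda)-\lambda T.
$$
If $T\ge n+4$, the choice $\lambda=-4/(n+4)$ yields $\log k^*\ge8/n+O(n^{-2})$. For large $n$ this contradicts the upper estimate. Hence $T<n+4$, and the first inequality proves (17).

The logarithm of the bound (16) is $\pi^2/(4n)+O(n^{-3})$. For these loops it therefore certifies, asymptotically, half of the true gain margin in decibels.

## 6. Conclusions

Theorem 1 gives the exact range of gains for which cyclic loops of scalar first order stages, with constant delays and link slopes that may fall to zero, have finite incremental gain. Saturations already realize the worst case. For any number of stages, that case is periodic, switches each link on once per half period, and is certified by first order conditions alone. These properties come from Lemma 1, which makes roll-off a convex constraint on the profiles of half waves.

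The averaging argument needs the freedom to reduce the slope of every link. If some links are known to be linear, as in the feedback example of [2], Theorem 1 gives only a sufficient condition. We have not determined the exact threshold in that case.
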